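# Limits of Multiple Invariance ESPRIT via Coupled CPD: Exponentially Ill-Conditioned Examples and Undecidable Array Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen and De Lathauwer showed that a rank condition makes multiple invariance ESPRIT exact on a Nonuniform Linear Array (NLA) in the absence of noise. We prove limits on how far this guarantee can be improved. We construct NLAs with $I$ sensors and aperture $O(I)$ on which the condition holds for almost every choice of $I-53$ directions, although the smallest singular value of its matrix is at most $2^{-cI}$ for *every* choice. For nearly equispaced generators and a unitary signal matrix, exponentially small Gaussian noise then causes, with high probability, an error of order one in the matrices that the method diagonalizes, while MUSIC remains accurate. The same construction shows that it is undecidable whether a proposed formula for the number of sources allowed by the condition holds throughout a parametrized union of uniform arrays. Finally, deciding generic uniqueness of the underlying coupled Canonical Polyadic Decomposition (CPD) is coNP-hard, when terms may vanish in individual tensors.**

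***Index Terms*—array processing, ESPRIT, coupled decomposition, sparse array, conditioning, Toeplitz matrix, undecidability.**

## I. Introduction

ESPRIT [2] uses one shift-invariance of an array, and multiple invariance ESPRIT [3] uses several. Sørensen and De Lathauwer [1] gave an algebraic version of the latter by combining the Uniform Linear Arrays (ULAs) inside an NLA in a coupled CPD. For linearly independent signals, the sources can be separated by Simultaneous Diagonalization (SD) [4], [5] whenever a matrix $\mathbf G$ has full column rank. In [1], the largest number $R_{\max}$ of sources for which this holds generically is found by testing a random example, and noise is studied by simulation. It is natural to ask for a noise guarantee and for a formula for $R_{\max}$.

Results in related settings are encouraging. ESPRIT on a ULA is stable for well-separated sources [9]; see also [10]. Johnston, Lovitz and Vijayaraghavan [6] proved explicit generic bounds for the SD approach on general varieties, and these were improved for rank-1 matrices in [7]. Bhaskara *et al.* [8] proved inverse polynomial singular value bounds for the same lifting, applied to randomly perturbed subspaces whose dimension is a small fraction of the ambient one.

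We show that neither improvement is possible for general NLAs. All our arrays have aperture $O(I)$, and all repeated baselines are used.

1. There are arrays with $R_{\max}=I-53$ on which $\sigma_{\min}(\mathbf G)\le 2^{-cI}$ for all choices of $R_{\max}$ directions (Theorem IV.1). On other arrays, a stretched exponential bound holds in any fixed window below $R_{\max}$ (Theorem IV.2).
2. The loss is caused by the method. For nearly equispaced generators and a unitary signal matrix, Gaussian noise of any level between $2^{-cI}$ and $I^{-C}$ corrupts the SD problem with high probability, but not the MUSIC spectrum (Theorem IV.3).
3. For unions of ULAs whose positions and lengths are affine in integer parameters, the formula $R_{\max}=I-53$ can fail on exactly the zero set of any given integer polynomial. Its validity is therefore undecidable (Theorem V.2).
4. Generic uniqueness of the coupled CPD, with terms allowed to vanish in individual tensors, is coNP-hard to decide (Theorem V.4).

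The closest instability result that we know is due to Beltrán, Breiding and Vannieuwenhoven [11], who showed that pencil-based CPD algorithms are unstable on certain open sets of inputs. Our obstruction arises before a pencil is chosen, and the bound on $\mathbf G$ holds for all directions. Hardness and undecidability results for tensor rank [12] concern specially chosen tensors, whereas our sources are generic. Pesavento [13] uses thinned Toeplitz matrices to find the directions at which the steering matrix loses rank. We use Toeplitz matrices to control $\mathbf G$ when the steering matrix has full rank. We borrow two standard ideas: truncated exponentials as approximate null vectors of Toeplitz matrices [14], and the universality of the determinant [15].

Section II collects the algebraic tools, and Section III constructs the arrays. Section IV treats conditioning and noise, Section V treats source bounds, and Section VI concludes.

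*Notation:* Intervals of indices consist of integers, and $\mathbf e_r$ is a standard unit vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbol $O^*(\cdot)$ hides a factor $I^{O(1)}$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then holds for almost all generators on the unit circle.

## II. Algebraic Prerequisites

### A. The rank condition and Hankel matrices

An array is a set $\mathbb A$ of $I$ nonnegative integers containing $0$, and its aperture is $\max\mathbb A$. Put $\mathbf a(t)=(t^a)_{a\in\mathbb A}$. The data are
$$\mathbf X=\mathbf A\mathbf S^T,\qquad \mathbf A=\mathbf A(\mathbf x)=[\mathbf a(x_1)\ \cdots\ \mathbf a(x_R)].$$

For each repeated baseline $\delta>0$, the method of [1] collects the pairs of rows $(a,a+\delta)$ of $\mathbf X$ in a tensor. We use all such baselines, which is the most favorable choice for the rank condition. The matrix $\mathbf G$ in [1, eq. (24)] then has entries
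$$(x_r^ax_s^b-x_s^ax_r^b)(x_s^\delta-x_r^\delta).$$
Its columns are indexed by $r<s$. Its rows are indexed by the triples $(\delta,a,b)$ with $a<b$ and $a,b,a+\delta,b+\delta\in\mathbb A$.

Suppose that $\mathbf S$ and $\mathbf G$ have full column rank and that two sensor positions are coprime. Then the generators $x_r$ are unique and can be computed exactly [1, Prop. III.1 and Alg. 1]. The arrays that we construct contain $0,1,2$, so coprimality is automatic. Let $R_{\max}$ be the largest $R$ for which $\mathbf G$ generically has full column rank. Deleting columns shows that this also holds for smaller $R$.

Call a symmetric matrix $\mathbf H$ indexed by $\mathbb A$ *Hankel* if $H_{ab}$ depends only on $a+b$. Let $\mathcal D(\mathbf H)$ be the vector of differences $H_{a,b+\delta}-H_{a+\delta,b}$, indexed like the rows of $\mathbf G$. Any two distinct unordered pairs with the same sum are compared by such a difference. Hence $\mathbf H$ is Hankel if and only if $\mathcal D(\mathbf H)=\mathbf 0$.

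Let $\mathbf W$ be symmetric, and let $\mathbf w$ list its entries above the diagonal. Then
$$\mathcal D(\mathbf A\mathbf W\mathbf A^T)=\mathbf G\mathbf w,\qquad \|\mathcal D(\mathbf H)\|\le2\sqrt I\,\|\mathbf H\|. \tag{1}$$
The identity follows by expansion. The inequality holds because an entry of $\mathbf H$ occurs at most $I$ times with each sign. Thus $\mathbf G$ has full column rank exactly when $\mathbf A\mathbf W\mathbf A^T$ is Hankel only for diagonal $\mathbf W$.

### B. Toeplitz patterns

A *pattern* consists of finite nonempty sets $B,T,Q\subset\mathbb Z^D$ with $Q\subseteq T+B$. For $\boldsymbol\ell\in\mathbb C^B$, define the matrix $\mathbf M(\boldsymbol\ell)$ acting on $\mathbf h\in\mathbb C^Q$ by
$$(\mathbf M(\boldsymbol\ell)\mathbf h)(t)=\sum_{b\in B}\ell_b\,h(t+b),\qquad t\in T,$$
where $h=0$ outside $Q$.

- The pattern is *regular* if $\mathbf M(\boldsymbol\ell)$ generically has full column rank.
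- It is *$(J,\epsilon)$-fragile* if for all $\boldsymbol\ell_1,\dots,\boldsymbol\ell_J$ there is a unit vector $\mathbf h$ with $\|\mathbf M(\boldsymbol\ell_j)\mathbf h\|\le\epsilon\|\boldsymbol\ell_j\|$ for every $j$.
- It has *width* $w$ if $D=1$ and $B,T,Q\subseteq[0,w)$.

A linear map $\mathbb Z^D\to\mathbb Z$ that is injective on $T+B$ does not change $\mathbf M$. Neither does translating $B$ and $T$, with the corresponding translation of $Q$. We call these operations *flattening*.

## III. Connection between Toeplitz Patterns and NLAs

### A. Illustration

Take $\mathbb A=\{0,1,2,10,14\}$ and $R=4$. The signal subspace contains a nonzero $\mathbf v$ that vanishes on the ULA $\{0,1,2\}$. The sums $20,24,28$ have one representation each, so $\mathbf v\mathbf v^T$ is a spurious Hankel matrix. Now add a sensor at $23$. The relation $10+14=1+23$ requires $v_{10}v_{14}=0$, which generically removes this solution.

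In this way, extra sensors impose zeros on the spurious solutions. We will use $52$ extra sensors to impose a prescribed structure and to exclude all other solutions.

### B. From colorings to arrays

A *coloring* is a map $\chi:[0,n)\to\{-2,-1,0,1,2,3\}$ with $n\ge15$. An $n\times n$ matrix $\mathbf C$ is *$\chi$-Hankel* if, for some sequence $h$,
$$C_{ij}=\begin{cases}h(i+j),&\chi(i)+\chi(j)=0,\\0,&\text{otherwise.}\end{cases}$$

*1) The sensors:* Fix $1\le d<n$ and put
$$N=125n,\qquad R=N+n-d,\qquad \langle\lambda,u\rangle=4R\lambda+u.$$
We call $\lambda$ the *layer* and $u$ the *offset*. Let $g_1,\dots,g_{12}$ list the smallest and largest index of each color that occurs, with repetitions if needed. Put $r_k=N+g_k$ for $k\le12$, $r_{13}=N-1$ and $r_{14}=R$. Put $u_k=n+k$ and $v_k=2n+k$. The array has four parts.

| Part | Positions | Range |
|---|---|---|
| base $F$ | $\langle0,f\rangle=f$ | $0\le f<N$ |
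| core | $p_i=\langle20+\chi(i),\,N+i\rangle$ | $0\le i<n$ |
| masks | $\mu_\nu=\langle40+\nu,\,2N-n(\nu+5)^2\rangle$ | $-4\le\nu\le6,\ \nu\ne0$ |
| triples | $c_k-u_k,\ c_k,\ c_k+v_k$, where $c_k=\langle100\cdot3^k,r_k\rangle$ | $1\le k\le14$ |

Thus $I=N+n+52$ and $R=I-52-d$, and the aperture is $O(I)$. All offsets lie in $[0,2N)$. Two sums of two sensors are therefore equal only if their layers and their offsets agree.

*2) Matrices with zero base rows:* The masks impose the coloring.

**Lemma III.1.** *A symmetric matrix with zero base rows is Hankel if and only if its core block is $\chi$-Hankel.*

*Proof:* We first show that $c+a$ has only one representation as an unordered sum if $c$ is a mask or belongs to a triple, and $a\notin F$.

Consider sums without triple sensors. Their layers lie in $[54,69]$ for core plus mask, in $[72,92]$ for mask plus mask, and in $[0,46]$ otherwise. The offset of $p_i+\mu_\nu$ determines $i$ modulo $n$, and then $\nu$. The sum $\mu_\nu+\mu_{\nu'}$ determines $\nu+\nu'$ and $(\nu+5)^2+(\nu'+5)^2$, and hence $\{\nu,\nu'\}$.

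For a general sum of layer $\lambda$, the ternary digits of $\lfloor\lambda/100\rfloor$ determine which triples occur. If at least one occurs, the layers of both summands are determined. The $42$ distances $u_k,v_k,u_k+v_k$ within the triples are distinct and exceed $n$, whereas distances within a core or mask layer are less than $n$. This proves the claim.

Next, $p_i+p_j=\langle40+\nu,2N+i+j\rangle$ with $\nu=\chi(i)+\chi(j)$. If $\nu\ne0$, this equals $\mu_\nu+f$ with $f=n(\nu+5)^2+i+j\in F$, so the entry must vanish. If $\nu=0$, its representations are exactly the core pairs with opposite colors and the same index sum. By the claim, there are no other constraints. ∎

*3) The base rows:* The triples force the base rows of a Hankel solution to come from the sources. Let $\mathbf A_F$ consist of the base rows of $\mathbf A$, and put
$$\mathcal Y=\{\mathbf A_F\boldsymbol\Lambda:\boldsymbol\Lambda\text{ diagonal}\}.$$
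For $\mathbf Z\in\mathbb C^{F\times\mathbb A}$, let $\mathcal E(\mathbf Z)$ list the differences $Z_{fa}-Z_{f'a'}$ with $f+a=f'+a'$. The kernel of $\mathbf Y\mapsto\mathcal E(\mathbf Y\mathbf A^T)$ contains the $R$-dimensional space $\mathcal Y$. Put $\omega_r=e^{2\pi\mathrm ir/R}$. Call the $k$th triple *spare* if $k\le12$ and $g_k$ is repeated in the list.

**Lemma III.2.** *(a) For generic $\mathbf x$, this kernel equals $\mathcal Y$.*

*(b) There is an absolute constant $C_0$ such that, if $|x_r|=1$ and $|x_r-\omega_r|\le I^{-C_0}$ for all $r$, then*
$$\operatorname{dist}(\mathbf Y,\mathcal Y)=O^*(\|\mathcal E(\mathbf Y\mathbf A^T)\|).\tag{2}$$
*This remains true if the differences involving one spare triple are omitted.*

*Proof:* Omit one spare triple, if there is one, and first let $\mathbf x=\boldsymbol\omega$. Put $\mathbf Z=\mathbf Y\mathbf A^T$ and $\varepsilon=\|\mathcal E(\mathbf Z)\|$. Call $s$ *small* if the entries $Z_{fa}$ with $f+a=s$ are $O(\varepsilon)$. Subtracting an element of $\mathcal Y$ from $\mathbf Y$ subtracts an arbitrary $R$-periodic function of $f+a$ from $Z_{fa}$. We may therefore assume that every $s\in[0,R)$ is small.

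Columns of $\mathbf Z$ at sensors $a\equiv a'\pmod R$ are equal. Write $f+a\sim f+a'$ in this case. Smallness passes along $\sim$, and we only use chains of bounded length. The sensors $c_k-u_k$ and $c_k+v_k$ are congruent to the base sensors $r_k-u_k$ and $r_k+v_k-R$. Consequently,
$$f+c_k\sim f+r_k\quad(0\le f<N-u_k),\qquad f+c_k\sim f+r_k-R\quad(v_k\le f<N).\tag{3}$$
The right-hand sides lie in $F+F$, and the two ranges of $f$ cover $F$.

Since $c_{14}\equiv0$, the first relation shows that every $s\in[0,2N-2n]$ is small. Since $c_{13}\equiv N-1$, the second shows that every $s\in[N+3n,2N-2]$ is small. Thus all of $F+F$ is small. By (3), so is $F+c_k$, and hence so is $F+p_{g_k}$ for $k\le12$.

If $g,g'$ are the extreme indices of color $\chi(i)$, then $F+p_i\subseteq(F+p_g)\cup(F+p_{g'})$. All entries in the base and core columns of $\mathbf Z$ are therefore $O(\varepsilon)$. These sensors contain a complete residue system modulo $R$, on which $\mathbf A$ is a Fourier matrix. This proves (2) at $\boldsymbol\omega$.

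The kernel dimension at $\boldsymbol\omega$ is thus $R$, which gives (a). Moreover, the $(R+1)$th smallest singular value of the map is at least $I^{-O(1)}$ there. Since the aperture is $O(I)$, the map has Lipschitz constant $O^*(1)$ in unit-modulus $\mathbf x$. Weyl's inequality gives (b). ∎

*4) Reduction to the core:* For a subspace $U\subseteq\mathbb C^{\mathbb A}$, let $U^\circ\subseteq\mathbb C^n$ consist of the core parts of those vectors in $U$ that vanish on the base. A symmetric $\mathbf C$ with columns in $U^\circ$ is a sum of terms $\mathbf u\mathbf u^T$ with $\mathbf u\in U^\circ$. Replacing each $\mathbf u$ by a preimage gives a *lift* of $\mathbf C$. This is a symmetric matrix with columns in $U$, zero base rows and core block $\mathbf C$.

**Proposition III.3.** *Let $\mathbf x$ be generic and $U=\operatorname{range}(\mathbf A)$.*

*(a) $\mathbf G$ has full column rank if and only if no nonzero $\chi$-Hankel matrix has all its columns in $U^\circ$.*

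*(b) If $d=1$, then $U^\circ=\{\mathbf u:\boldsymbol\ell(\mathbf x)^T\mathbf u=0\}$ for a polynomial map $\boldsymbol\ell$. No nonzero homogeneous polynomial vanishes on the image of this map.*

*Proof:* Every minor of $\mathbf A$ is a nonzero polynomial, since its expansion consists of distinct monomials. We may assume that no minor vanishes.

(a) Suppose that $\mathbf A\mathbf W\mathbf A^T$ is Hankel and $\mathbf W$ is not diagonal. Lemma III.2 gives $\mathbf A_F\mathbf W=\mathbf A_F\boldsymbol\Lambda$, so $\mathbf A(\mathbf W-\boldsymbol\Lambda)\mathbf A^T$ is Hankel with zero base rows. Its core block is $\chi$-Hankel and has columns in $U^\circ$. This block is nonzero because the base and core rows of $\mathbf A$ have rank $R$.

Conversely, a lift of a nonzero $\chi$-Hankel matrix is Hankel by Lemma III.1. It equals $\mathbf A\mathbf W\mathbf A^T$ with $\mathbf W\ne\mathbf 0$ and $\mathbf A_F\mathbf W=\mathbf 0$. Such a $\mathbf W$ is not diagonal.

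(b) The base and core rows of $\mathbf A$ form an $(R+1)\times R$ matrix. The vector of its signed maximal minors spans its left kernel. Let $\boldsymbol\ell(\mathbf x)$ be the core part of this vector.

Given $\boldsymbol\ell$ without zero entries, choose $\theta\ne0$ so that $g(t)=\theta+\sum_i\ell_it^{p_i}$ has simple roots. A polynomial supported on the base and core that vanishes at all these roots is a scalar multiple of $g$. The corresponding restricted steering vectors therefore span a space of dimension $R$. If $\mathbf x$ lists $R$ roots with independent vectors, then $\boldsymbol\ell(\mathbf x)$ is a nonzero multiple of $\boldsymbol\ell$. ∎

### C. From patterns to colorings

Five sets $P_{-2},\dots,P_2\subseteq[0,V)$, with $V\ge3$, define a coloring of $[0,5V)$. Give the index $(\nu+2)V+p$ color $\nu$ if $p\in P_\nu$, and give all other indices color $3$. After a shift of $h$, a $\chi$-Hankel matrix has entries $h(p+p')$ on the blocks $P_\nu\times P_{-\nu}$ and zeros elsewhere.

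**Proposition III.4.** *Given a pattern of width $w$ and an integer $J\ge1$, there is an explicit array with $I=\Theta(J|B|w)$ sensors and aperture $O(I)$ that has the following properties.*

*(a) $R_{\max}\le I-53$, with equality if and only if the pattern is regular.*

*(b) If the pattern is $(J,\epsilon)$-fragile, then every subspace $U$ of dimension at least $I-52-J$ contains the columns of a symmetric $\mathbf H\ne\mathbf 0$ with zero base rows and*
$$\|\mathcal D(\mathbf H)\|\le8\sqrt{JI}\,\epsilon\,\|\mathbf H\|.\tag{4}$$
*Consequently, for $I-52-J\le R\le I-53$ and all generators on the unit circle,*
$$\sigma_{\min}(\mathbf G)\le12\sqrt J\,I^3\epsilon.\tag{5}$$

*Proof:* Put $\kappa=J|B|+1$ and $V=2\kappa w$. Let $T'$ and $Q'$ be the unions of the translates of $T$ and $Q$ by $0,2w,\dots,2(\kappa-1)w$. Use $d=1$ and
$$P_{-2}=[0,V)\setminus Q',\quad P_{-1}=T',\quad P_0=\emptyset,\quad P_1=B,\quad P_2=\{0\}.$$
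Color $0$ is unused, so the array has a spare triple.

Let $\mathbf C$ be $\chi$-Hankel and $\boldsymbol\ell\in\mathbb C^n$. Write $\boldsymbol\ell_B$ and $\ell_*$ for the parts of $\boldsymbol\ell$ of colors $1$ and $2$. The rows of $\mathbf C\boldsymbol\ell$ of color $-2$ are $\ell_*h(s)$ for $s\in P_{-2}$. If $h$ is supported on $Q'$, only two groups of rows can be nonzero:

- the rows of color $-1$, which apply $\mathbf M(\boldsymbol\ell_B)$ to each of the $\kappa$ translates;
- the $|B|$ rows of color $1$.

(a) With $N+n=I-52$ generic sources, $U^\circ=\mathbb C^n$. Lifting any nonzero $\chi$-Hankel matrix shows that $\mathbf G$ is rank deficient.

Now let $R=I-53$ and apply Proposition III.3. If the pattern is regular, then generically $\ell_*\ne0$ and $\mathbf M(\boldsymbol\ell_B)$ is injective. Hence $\mathbf C\boldsymbol\ell=\mathbf 0$ forces $\mathbf C=\mathbf 0$. Otherwise, place multiples of a null vector of $\mathbf M(\boldsymbol\ell_B)$ on the $\kappa$ translates of $Q$. Since $\kappa>|B|$, a nonzero choice of multipliers cancels the rows of color $1$. Then $\mathbf C\boldsymbol\ell=\mathbf 0$, and $\mathbf C\ne\mathbf 0$ because $Q\subseteq T+B$.

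(b) The space $U$ contains a nonzero vector that vanishes on the base. By (1), we may therefore assume $4\sqrt J\epsilon\le1$. If some nonzero $\mathbf v\in U$ vanishes on both base and core, take $\mathbf H=\mathbf v\mathbf v^T$, which is Hankel.

Otherwise $U^\circ$ is defined by at most $J$ equations $\boldsymbol\ell_j^T\mathbf u=0$ with orthonormal $\boldsymbol\ell_j$. Apply fragility to their color $1$ parts to obtain $\mathbf h$. Place multiples of $\mathbf h$ on the translates of $Q$. Since $\kappa>J|B|$, a unit vector of multipliers cancels the color $1$ rows of every $\mathbf C\boldsymbol\ell_j$. Then $\|\mathbf C\|\ge1$ and $\|\mathbf C\boldsymbol\ell_j\|\le\epsilon$.

If $\boldsymbol\Pi$ is the orthogonal projector onto $U^\circ$, it follows that
$$\|\mathbf C-\boldsymbol\Pi\mathbf C\boldsymbol\Pi^T\|\le2\sqrt J\epsilon\le\tfrac12 .$$
Let $\mathbf H$ be a lift of $\boldsymbol\Pi\mathbf C\boldsymbol\Pi^T$, so that $\|\mathbf H\|\ge1/2$. Replacing its core block by $\mathbf C$ makes it Hankel. Now (1) gives (4).

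For (5), continuity allows us to assume that $\mathbf A$ has full column rank. Write $\mathbf H=\mathbf A\mathbf W\mathbf A^T$. Since $\mathbf A_F\mathbf W=\mathbf 0$ and $0\in F$, the columns of $\mathbf W$ sum to zero. Cauchy–Schwarz gives $\|\mathbf W\|^2\le2R\|\mathbf w\|^2$, and so $\|\mathbf H\|\le IR\sqrt{2R}\,\|\mathbf w\|$. Combine this with (1) and (4). ∎

## IV. Exponential Ill-Conditioning

### A. Bounds for all directions

It remains to find patterns that are both regular and fragile. The difficulty is that fragility must hold for *all* coefficients. Our first pattern is a recurrence with two modes whose growth rates have a fixed ratio, so that they cannot both be close to $1$ in modulus.

**Theorem IV.1.** *There are a constant $c>0$ and arrays with arbitrarily large $I$, aperture $O(I)$ and $R_{\max}=I-53$, such that*
$$\sigma_{\min}(\mathbf G)\le2^{-cI}$$
*for every choice of $R_{\max}$ generators on the unit circle.*

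*Proof:* For $m\ge2$, take $B=\{(0,-1),(0,0),(1,1)\}$ with coefficients $\boldsymbol\ell=(\alpha,\beta,\gamma)$, and
$$T=\{(i,j):-m\le i<m,\ 1\le j\le4\}\cup\{(m,4)\},$$
$$Q=\{(i,j):0<|i|\le m,\ 1\le j\le4\}\setminus\{(m,1)\}.$$
Row $(i,j)$ of $\mathbf M(\boldsymbol\ell)\mathbf h$ is
$$\alpha h(i,j-1)+\beta h(i,j)+\gamma h(i+1,j+1).\tag{6}$$
Flattening by $(i,j)\mapsto6i+j$ gives width $\Theta(m)$.

*Regularity.* The matrix splits into blocks for $i<0$ and $i\ge0$. The first is the identity at $\boldsymbol\ell=(0,1,0)$. The second is injective at $\boldsymbol\ell=(1,0,1)$. Indeed, for a null vector, the rows with $j=1$ and $j=4$ give $h(\cdot,2)=h(\cdot,3)=0$. The rows with $j=3$ and $j=2$ then give $h(\cdot,4)=h(\cdot,1)=0$. Both blocks are therefore generically injective.

*Fragility.* By continuity of $\sigma_{\min}$, we may assume $\alpha\beta\gamma\ne0$. For $\theta\in\{\pi/5,2\pi/5\}$, put
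$$h(i,j)=t^iy^j\sin(j\theta),\qquad y=-\frac{2\alpha\cos\theta}{\beta},\qquad t=\frac{\beta^2}{4\alpha\gamma\cos^2\theta}.$$
Since $\alpha/y=\gamma ty=-\beta/(2\cos\theta)$, expression (6) vanishes identically. The two values of $t$ have ratio $\cos^2(\pi/5)/\cos^2(2\pi/5)>4$. We can thus choose $\theta$ with $|t|\ge2$ or $|t|\le1/2$.

The points of $(T+B)\setminus Q$ have $i=0$ or $j\in\{0,5\}$, and $h$ vanishes at the latter. The restriction $\mathbf h$ of $h$ to $Q$ therefore satisfies
$$\|\mathbf M(\boldsymbol\ell)\mathbf h\|\le\sqrt3\,\|\boldsymbol\ell\|\,\|h(0,\cdot)\|,\qquad\|\mathbf h\|\ge2^{m-1}\|h(0,\cdot)\|,$$
where $h(0,\cdot)$ is taken over $1\le j\le4$. The pattern is $(1,2^{2-m})$-fragile. Apply Proposition III.4, which gives $I=\Theta(m)$. ∎

Giving up a fixed number of sources does not restore a polynomial bound in general.

**Theorem IV.2.** *For each fixed $J$ there are $c_J>0$ and arrays with arbitrarily large $I$, aperture $O(I)$ and $R_{\max}=I-53$, such that*
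$$\sigma_{\min}(\mathbf G)\le\exp(-c_JI^{1/(5J)})$$
*for all $R_{\max}-J<R\le R_{\max}$ and all generators on the unit circle.*

*Proof:* Put $D=5J$. Let $\mathbf t$ range over the nonnegative vectors in $\mathbb Z^D$ with sum $m-1$, and let $1\le k\le D$. Take
$$B=\{(\mathbf e_k,0)\},\qquad T=\{(\mathbf t,k)\},\qquad Q=\{(\mathbf t+\mathbf e_k,k)\}.$$
Flattening in base $m+1$ gives width $O_J(m^D)$. The matrix is block diagonal in $k$, and block $k$ is the identity at $\boldsymbol\ell=\mathbf e_k$. So the pattern is regular.

Given $\boldsymbol\ell_1,\dots,\boldsymbol\ell_J$, let $\boldsymbol\Pi$ project orthogonally onto the solutions of the equations $\boldsymbol\ell_j^T\mathbf z=0$. Its trace is at least $4J$, so $\Pi_{kk}\ge4/5$ for some $k$. The solution $\mathbf z=\boldsymbol\Pi\mathbf e_k/\Pi_{kk}$ has $z_k=1$ and $\sum_{i\ne k}|z_i|^2\le1/4$.

Put $h(\mathbf s,k)=\prod_iz_i^{s_i}$ on block $k$, and $h=0$ on the other blocks. This solves all $J$ systems before restriction to $Q$. Restriction keeps an entry equal to $1$. It deletes the degree $m$ monomials with $s_k=0$, whose squared moduli sum to at most $4^{-m}$. The pattern is thus $(J,\sqrt D\,2^{-m})$-fragile, and Proposition III.4 applies. ∎

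### B. Gaussian noise and comparison with MUSIC

We now show that the small singular value affects the algorithm even when the estimation problem is well conditioned. Let $\mathbf S$ be an $R\times R$ unitary matrix, and add white complex Gaussian noise of variance $\eta^2$ to $\mathbf X$. The data are then $\tilde{\mathbf A}\mathbf S^T$, where $\tilde{\mathbf A}=\mathbf A+\eta\mathbf E$ and $\mathbf E$ has independent standard complex Gaussian entries.

Step 5 of [1, Alg. 1] obtains the matrices to be diagonalized from the kernel of a map built from $2\times2$ minors [4], [5]. Up to a unitary change of coordinates, this map is
$$\Phi(\mathbf W)=\mathcal D(\tilde{\mathbf A}\mathbf W\tilde{\mathbf A}^T),\qquad\mathbf W=\mathbf W^T.$$
With noise, the kernel is replaced by the span $\mathcal W$ of the right singular vectors for the $R$ smallest singular values. Without noise, $\mathcal W$ is generically the space of diagonal matrices. For comparison, the MUSIC null spectrum is
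$$\rho(t)=\operatorname{dist}(\mathbf a(t),\operatorname{range}(\tilde{\mathbf A})).$$

**Theorem IV.3.** *There are constants $c,C>0$ with the following property. Take an array from Theorem IV.1 with $I$ large, and let $R=I-53$. Suppose that $|x_r|=1$ and $|x_r-\omega_r|\le I^{-C}$ for all $r$, and that $2^{-cI}\le\eta\le I^{-C}$. Then, in the model above, with probability at least $1-1/I$:*

*(a) $\mathcal W$ contains a matrix of norm $1$ at distance more than $1/2$ from the diagonal matrices;*

*(b) $\rho(x_r)\le3I\eta$ for all $r$, and $\rho(t)\ge\min_r|t-x_r|-3I\eta$ for all $|t|=1$.*

*Proof:* Choose $c$ so that $2^{-m}\le\eta^2$. We take $C$ large, and the factors hidden in $O^*$ do not depend on it. By Chebyshev's inequality, we may assume $\|\mathbf E\|\le2I$ at a cost of $I^{-2}$ in probability. Since $\sigma_{\min}(\mathbf A(\boldsymbol\omega))\ge\sqrt R$, both $\mathbf A$ and $\tilde{\mathbf A}$ have smallest singular value at least $\sqrt R-1$.

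(a) The matrix $\mathbf P=\mathbf A_F(\boldsymbol\omega)^H\mathbf A_F(\boldsymbol\omega)/R$ is an orthogonal projector, and $\|(\mathbf I-\mathbf P)\mathbf e_r\|^2=1-N/R<1/121$. Split $\mathbf W=(\mathbf I-\mathbf P)\mathbf W+\mathbf P\mathbf W$ and use $\|\tilde{\mathbf A}_F-\mathbf A_F(\boldsymbol\omega)\|\le1/100$. This gives
$$\|\operatorname{diag}\mathbf W\|\le\tfrac19\|\mathbf W\|+\|\tilde{\mathbf A}_F\mathbf W\|.\tag{7}$$

Suppose that (a) fails, so that every unit matrix in $\mathcal W$ has off-diagonal norm at most $1/2$. Apply (4) to $\operatorname{range}(\tilde{\mathbf A})$. It yields a unit matrix $\mathbf W_0$ with $\tilde{\mathbf A}_F\mathbf W_0=\mathbf 0$ and $\|\Phi(\mathbf W_0)\|=O^*(\eta^2)$.

By (7), the projection of $\mathbf W_0$ on $\mathcal W$ has norm at most $1/9+1/2$. Its component orthogonal to $\mathcal W$ thus has norm at least $2/3$. Hence the $(R+1)$th smallest singular value of $\Phi$ is $O^*(\eta^2)$, and so is the norm of $\Phi$ on $\mathcal W$.

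For $\mathbf W\in\mathcal W$ put $\mathbf Y=\tilde{\mathbf A}_F\mathbf W$. By (7), $\|\mathbf Y\|\ge\|\mathbf W\|/2$, so these matrices form an $R$-dimensional space. The base rows of $\tilde{\mathbf A}\mathbf W\tilde{\mathbf A}^T$ are $\mathbf Y\tilde{\mathbf A}^T$. Therefore
$$\|\mathcal E(\mathbf Y\tilde{\mathbf A}^T)\|=O^*(\eta^2)\|\mathbf Y\|.\tag{8}$$
By (2), each such $\mathbf Y$ is within $O^*(\eta)\|\mathbf Y\|$ of $\mathcal Y$. Since the dimensions agree, one of them has the form
$$\mathbf Y=\mathbf A_F\mathbf e_1\mathbf e_1^T+\mathbf Y_1,\qquad\|\mathbf Y_1\|=O^*(\eta).$$
Substitute this in (8) and divide by $\eta$. We obtain
$$\operatorname{dist}\Big(\sum_{a\in\mathbb A}E_{a1}\mathbf z_a,\ \mathcal V\Big)=O^*(\eta),\tag{9}$$
where $\mathbf z_a=\mathcal E(\mathbf A_F\mathbf e_1\mathbf e_a^T)$ and $\mathcal V$ is the range of $\mathbf Y\mapsto\mathcal E(\mathbf Y\mathbf A^T)$. Neither $\mathbf z_a$ nor $\mathcal V$ depends on the noise.

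Let $a=c_k$ be the center of a spare triple. The relation $0+c_k=u_k+(c_k-u_k)$ gives $\|\mathbf z_a\|\ge1$. Suppose that $\|\mathcal E(\mathbf Y\mathbf A^T)-\mathbf z_a\|=\varepsilon$. The entries of $\mathbf z_a$ that do not involve this triple vanish. Lemma III.2(b) therefore gives $\operatorname{dist}(\mathbf Y,\mathcal Y)=O^*(\varepsilon)$, and hence $\|\mathbf z_a\|=O^*(\varepsilon)$.

It follows that $\operatorname{dist}(\mathbf z_a,\mathcal V)\ge I^{-O(1)}$. Given the other entries of $\mathbf E$, event (9) confines $E_{a1}$ to a disc of radius $O^*(\eta)$. For large $C$ this has probability at most $I^{-2}$.

(b) Let $\boldsymbol\psi_{\mathbf x}(t)$ be the component of $\mathbf a(t)$ orthogonal to $\operatorname{range}(\mathbf A(\mathbf x))$. For congruent sensors $a,a'$ we have $\|\boldsymbol\psi_{\boldsymbol\omega}(t)\|\ge|t^a-t^{a'}|/\sqrt2$. The congruent pairs $(c_{14},0)$ and $(c_{14}-u_{14},R-u_{14})$ have baselines that differ by $R$. Hence, for $|t|=1$,
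$$\|\boldsymbol\psi_{\boldsymbol\omega}(t)\|\ge\frac{|t^R-1|}{2\sqrt2}\ge10\min_r|t-\omega_r|.\tag{10}$$

In particular, $\|\boldsymbol\psi'_{\boldsymbol\omega}(\omega_r)\|\ge10$. Both $\boldsymbol\psi$ and $\boldsymbol\psi'$ have Lipschitz constant $O^*(1)$ in $(\mathbf x,t)$, and $\boldsymbol\psi_{\mathbf x}(x_r)=\mathbf 0$. Taylor's theorem gives $\|\boldsymbol\psi_{\mathbf x}(t)\|\ge\min_r|t-x_r|$ within a distance $I^{-O(1)}$ of the sources. For large $C$, (10) gives the same inequality elsewhere.

Finally, noise changes the orthogonal projector by at most $2I\eta/(\sqrt R-1)$ in spectral norm. Since $\|\mathbf a(t)\|=\sqrt I$, the null spectrum changes by at most $3I\eta$. ∎

Thus thresholding the MUSIC spectrum locates every generator to within $6I\eta$, while the space passed to the diagonalization step has an error of order one.

## V. Limits on Source Bounds

### A. Integer matrices as Toeplitz patterns

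We represent an integer by the length of an arithmetic progression. The generic coefficients of the pattern then contribute only scalings.

**Lemma V.1.** *Let $\mathbf K_1,\dots,\mathbf K_p$ be $q\times q$ matrices with integer entries in $[0,L]$, where $L\ge1$. There is an explicit pattern of width $O((p+q)^4L)$ that is regular if and only if some linear combination of the $\mathbf K_j$ is nonsingular.*

*Proof:* Let $1\le i,k\le q$ and $1\le j\le p$. Define subsets of $\mathbb Z^4$, with named coefficients, as follows.

| $\nu$ | $X_\nu$ | $B_\nu$ | Coefficient |
|---|---|---|---|
| 0 | $(0,k,0,L)$ | | |
| 1 | $(i,k,0,z),\ 0\le z\le L$ | $(-i,0,0,0)$ | $\alpha_i$ |
| 2 | $(i,k,j,z),\ 0\le z<K_j(i,k)$ | $(0,0,-j,0)$ | $y_j$ |
| 3 | $(i,0,j,0)$ | $(0,k,0,0)$ | $\beta_k$ |
| 4 | $(i,0,0,0)$ | $(0,0,j,0)$ | $y'_j$ |

In $\mathbb Z^5$, put
$$T=\bigcup_{\nu=1}^4X_\nu\times\{2^\nu\},\qquad Q=\bigcup_{\nu=0}^3X_\nu\times\{2^\nu\},$$
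$$B=\{(\mathbf 0,0),(\mathbf e_4,0)\}\cup\bigcup_{\nu=1}^4B_\nu\times\{-2^{\nu-1}\}.$$
By homogeneity, the first two coefficients may be taken as $-1$ and $\tau$.

The number $2^\nu-2^{\nu'-1}$ is a power of two only when $\nu'=\nu$. Writing $h_\nu$ for the part of $\mathbf h$ on $X_\nu$, the rows for $\nu=1,2,3$ therefore read
$$h_\nu(\mathbf s)=\tau h_\nu(\mathbf s+\mathbf e_4)+\sum_{\mathbf b\in B_\nu}\ell_{\mathbf b}h_{\nu-1}(\mathbf s+\mathbf b),\qquad\mathbf s\in X_\nu.$$
With $\xi_k=h_0(0,k,0,L)$, their unique solution is
$$\begin{aligned}h_1(i,k,0,z)&=\tau^{L-z}\alpha_i\xi_k,\\h_2(i,k,j,z)&=(K_j(i,k)-z)\,\tau^{L-z}y_j\alpha_i\xi_k,\\h_3(i,0,j,0)&=\tau^L\alpha_iy_j\sum_kK_j(i,k)\beta_k\xi_k.\end{aligned}$$
The remaining rows become
$$\tau^L\operatorname{diag}(\alpha_i)\Big(\sum_jy_jy_j'\mathbf K_j\Big)\operatorname{diag}(\beta_k)\,\boldsymbol\xi=\mathbf 0.$$
This proves the equivalence.

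Finally, put $b=100(p+q)$ and flatten by $(i,k,j,z,\lambda)\mapsto i+bk+b^2j+b^3\lambda+b^4z$. After translating $B$ and $Q$ by $b^4$, we may take $w=b^4(L+3)$. ∎

We also need a standard normalization. Let $\mathbf P$ be a square matrix of affine forms with integer coefficients. Write $\mathbf P=\sum_{j=0}^s2^j(\mathbf P_j^+-\mathbf P_j^-)$, where all coefficients in $\mathbf P_j^\pm$ are $0$ or $1$. The square system
$$\mathbf z_j'=\mathbf z_j,\qquad\mathbf z_{j+1}=\mathbf z_j+\mathbf z_j'\quad(0\le j<s),\qquad\sum_j(\mathbf P_j^+-\mathbf P_j^-)\mathbf z_j=\mathbf 0$$
is singular exactly when $\mathbf P$ is. Its matrix is a difference $\mathbf Q^+-\mathbf Q^-$ of matrices with coefficients in $\{0,1\}$. Thus
$$\mathbf K=\begin{bmatrix}\mathbf Q^+&\mathbf Q^-\\\mathbf I&\mathbf I\end{bmatrix}\tag{11}$$
has coefficients in $\{0,1\}$, is singular at the same points as $\mathbf P$, and is computable in polynomial time.

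### B. Parametrized unions of ULAs

An *affine family* assigns an array to each vector $\mathbf m$ of positive integers of a fixed length. The array is a disjoint union of a fixed number of ULAs with fixed spacings. The first position and the number of sensors of each ULA are affine functions of $\mathbf m$ with integer coefficients. Single sensors count as ULAs.

**Theorem V.2.** *From any integer polynomial $\phi$ one can compute an affine family with aperture $O(I)$ such that*
$$R_{\max}=I-53\ \text{ if }\phi(\mathbf m)\ne0,\qquad R_{\max}<I-53\ \text{ if }\phi(\mathbf m)=0.$$
*Hence no algorithm decides whether $R_{\max}=I-53$ holds throughout a given affine family.*

*Proof:* Every integer polynomial is the determinant of a computable matrix whose entries are integers or variables [15]. Applying (11), we obtain $\mathbf K(\mathbf m)$, which is singular exactly when $\phi(\mathbf m)=0$. Each entry is identically zero or always lies in $[1,L]$, where $L=1+\sum_im_i$. Apply Lemma V.1 with $p=1$, and then Proposition III.4 with $J=1$. This gives the stated values of $R_{\max}$.

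It remains to check that the family is affine. The set $B$ is constant, and $w,V,n,N,R$ are affine in $\mathbf m$. In each residue class modulo $b^4$, each of $T$ and $Q$ is always empty or is one progression with constant first term and affine length. Taking translates and complements shows that every color class is a fixed disjoint union of progressions with affine endpoints.

The smallest elements of $T$ and $Q$ have $z=0$, and the largest have $z=L$. Their other coordinates do not depend on $\mathbf m$. Color $-2$ has extreme indices $0$ and $V-1$, and color $3$ has extreme indices $\min Q$ and $n-1$. All $g_k$ are therefore affine. The table in Section III-B now gives an affine family.

The last statement follows because no algorithm decides whether an integer polynomial has a zero in positive integers [16]. ∎

For example, there is a three-parameter family on which the formula fails exactly at the Pythagorean triples.

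For a single array, the random test of [1] is hard to replace. Edmonds' problem [17] asks whether given square integer matrices have a nonsingular linear combination. Its derandomization is tied to circuit lower bounds [18].

**Corollary V.3.** *Edmonds' problem reduces in deterministic polynomial time to deciding whether $R_{\max}=I-53$ for an array of aperture $O(I)$.*

*Proof:* Apply (11) to the symbolic linear combination, and homogenize with one new variable. Then use Lemma V.1 with $L=1$ and Proposition III.4. ∎

### C. Uniqueness of the coupled CPD

The rank condition is only sufficient, so one might replace it by an exact uniqueness test. As in least-squares fitting, we allow a coupled term to vanish in some of the tensors.

**Theorem V.4.** *Given an array of aperture $O(I)$ and a number $R$, it is coNP-hard to decide whether the coupled CPD formed from all repeated baselines is unique for generic generators and $\mathbf S$ of full column rank.*

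*Proof:* Take a graph on $\{1,\dots,q\}$ and an integer $1\le d<q$. The numbers $s_j=j+2qj^2$ have distinct pairwise sums. Use the array of Section III-B with this $d$, with $V=2s_q+1$, and with
$$P_0=\{s_1,\dots,s_q\},\quad P_{\pm1}=\emptyset,\quad P_2=\{0\},\quad P_{-2}=\{s_j+s_k:j\ne k\text{ nonadjacent}\}.$$

Every base and core sensor occurs in a repeated baseline. For $p_i$ this follows from a relation $p_i+p_{n-1}=\mu_\nu+f$, since $\chi(n-1)=3$. The stacked tensors thus form a matrix of rank $R$. Their $R$-term coupled decompositions correspond to the bases of $U=\operatorname{range}(\mathbf A)$ whose vectors $\mathbf v$ satisfy $\mathcal D(\mathbf v\mathbf v^T)=\mathbf 0$. By basis exchange, uniqueness fails exactly when some nonzero $\mathbf v\in U$ with this property is not proportional to a column of $\mathbf A$.

Write such a vector as $\mathbf v=\mathbf A\mathbf y$. Lemma III.2 gives $\mathbf v_F\mathbf y^T=\mathbf A_F\boldsymbol\Lambda$. The columns of $\mathbf A_F$ are pairwise independent, so $\mathbf v_F\ne\mathbf 0$ would force $\mathbf y$ to have one nonzero entry. Hence $\mathbf v_F=\mathbf 0$. By Lemma III.1, uniqueness fails exactly when $\mathbf u\mathbf u^T$ is $\chi$-Hankel for some nonzero $\mathbf u\in U^\circ$.

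The diagonal entries force such a $\mathbf u$ to be supported on $P_0$. The remaining constraints say precisely that its support is a clique. No minor of $\mathbf A$ vanishes, so $U^\circ$ contains a nonzero vector supported within a given set of $k$ indices if and only if $N+n-k<R$, that is, $k>d$. Uniqueness therefore holds exactly when the graph has no clique of size $d+1$. The clique problem is NP-complete [19]. ∎

## VI. Conclusion

The rank condition of [1] can encode any Toeplitz pattern on an array of linear aperture. As a result, generic exactness can coexist with exponential ill-conditioning in all directions, and no general procedure verifies source formulas for parametrized unions of ULAs.

These are worst-case results over array geometries. The constants are large, and the results make no claim about nested, co-prime or minimum redundancy arrays. The conditioning bounds concern source numbers within a fixed distance of $R_{\max}$, and Theorem IV.3 concerns the SD step rather than later optimization. Whether a polynomial noise guarantee holds for random directions when $R$ is a fixed fraction of $R_{\max}$ is not settled here.
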